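# PPA Based Prediction-Correction Methods for Quasi-Cohypomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** *He, Jiang, Qian and Xu proved that two prediction-correction methods based on the proximal point algorithm (PPA) converge for monotone variational inequalities. We extend their analysis to continuous $\rho$-quasi-cohypomonotone problems. This class, defined here, contains all quasimonotone and all $\rho$-cohypomonotone problems. It also contains problems which are not quasimonotone and have no weak Minty solution. We keep the proximal parameters in a compact subinterval of $(2\rho,\infty)$ and add a computable safeguard, which holds automatically in the monotone case. If the iterates and predictors are bounded, the residuals tend to zero and every cluster point is a solution. The proof measures progress by the diameter of the remaining trajectory. For $L$-Lipschitz problems of this class on a set of diameter $D$, with $\rho L$ bounded by a constant less than $1/2$, a variant reaches residual $\varepsilon$ in $O(1+L^2D^2/\varepsilon^2)$ evaluations. Examples show that the safeguard cannot be omitted, that the threshold $2\rho$ is sharp for these methods, and that the whole sequence need not converge.*

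**Key words** *Variational inequality, proximal point algorithm, prediction-correction method, quasimonotonicity, cohypomonotonicity.*

**AMS subject classifications** 47J20, 65K15, 90C33

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset R^n$ and a continuous mapping $F:\Omega\to R^n$. We look for a point $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega. \tag{1.1}$$

Write $T=F+N_\Omega$, where $N_\Omega$ is the normal cone. The solution set is then $\Omega^*=\{u\in\Omega: 0\in T(u)\}$.

The proximal point algorithm (PPA) [15] passes from $u^k$ to a solution $v$ of

$$v=P_\Omega[u^k-\beta_kF(v)], \tag{1.2}$$

where $P_\Omega$ is the Euclidean projection. He, Jiang, Qian and Xu [9] take an approximate solution $v^k\in\Omega$ of (1.2) and form

$$\tilde v^k=P_\Omega[u^k-\beta_kF(v^k)],\qquad \xi^k=\beta_k[F(\tilde v^k)-F(v^k)],\qquad d^k=u^k-\tilde v^k+\xi^k. \tag{1.3}$$

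Their correction is

$$u^{k+1}=P_\Omega[u^k-\gamma_k\alpha_k^*\beta_kF(y^k)]. \tag{1.4}$$

The predictor $y^k$ is $v^k$ in the method PPA-PC1 and $\tilde v^k$ in PPA-PC2. The number $\alpha_k^*$ is an optimal step length and $\gamma_k$ is a relaxation factor. Theorems 3.1 and 4.1 of [9] give convergence to a solution under relative inexactness restrictions, provided that $F$ is monotone and $\Omega^*\ne\emptyset$. Rates for related methods in the monotone case were later obtained in [3,13].

Monotonicity has been weakened in two directions. In the first, one assumes a *Minty solution*, that is, a point $z\in\Omega$ with $(y-z)^TF(y)\ge0$ for all $y\in\Omega$. This hypothesis supports projection and proximal methods [11,18] and a polynomial-time method [2]. It is also imposed in the work [12,17] on *quasimonotone* mappings, which are those satisfying

$$\max\{(y-z)^TF(y),\ (z-y)^TF(z)\}\ge0,\qquad\forall y,z\in\Omega.$$

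In the second direction, $T$ is *$\rho$-cohypomonotone* [5,7,10]:

$$(g-g')^T(y-z)\ge-\rho\|g-g'\|^2,\qquad\forall g\in T(y),\ g'\in T(z).$$

More generally, one assumes a *weak Minty solution* [1,6,14], which is a point $z\in\Omega^*$ with $g^T(y-z)\ge-\rho\|g\|^2$ whenever $g\in T(y)$. Both directions supply a fixed point of reference against which progress can be measured. The following condition joins the two pairwise conditions above, and it need not supply such a point.

**Definition 1.1** Let $\rho\ge0$. We call $\mathrm{VI}(\Omega,F)$ *$\rho$-quasi-cohypomonotone* if, for all $y,z\in\Omega$, $g\in T(y)$ and $g'\in T(z)$,

$$w^T(y-z)\ge-\rho\|w\|^2\quad\text{for at least one }w\in\{g,\ -g',\ g-g'\}. \tag{1.5}$$

The choice of $w$ may change from pair to pair. We address three questions about this class.

- (A). What can replace the distance to a solution as a measure of progress?
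- (B). What has to be added to PPA-PC1 and PPA-PC2 so that they solve these problems?
- (C). How many evaluations of $F$ suffice to reach a given accuracy?

For (A), we show that exact PPA steps with a constant parameter $\beta>2\rho$ satisfy

$$\operatorname{diam}\{u^{k+1},\dots,u^N\}^2\le\operatorname{diam}\{u^k,\dots,u^N\}^2-\Big(1-\frac{2\rho}{\beta}\Big)\|u^k-u^{k+1}\|^2,\quad k<N. \tag{1.6}$$

The idea of showing that the diameter of an orbit is attained at its first point comes from Ćirić's work on quasi-contractions [4]. Here no contraction factor is available, and we need an additive decrease that survives inexact predictions.

For (B), we add one safeguard. If the parameters lie in a compact subinterval of $(2\rho,\infty)$ and the iterates and predictors are bounded, all cluster points are solutions (Theorem 3.1). For solvable monotone problems the safeguard and the boundedness are automatic, and both convergence theorems of [9] follow unchanged. For (C), we bound the cost of a variant on bounded sets when $F$ is $L$-Lipschitz and $\rho L<1/2$ (Theorem 4.2).

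**Remark 1.1** The gain over the cited literature lies in the class of problems. Proposition 5.1 exhibits members of the class that are not quasimonotone and have no weak Minty solution for any constant. When a weak Minty solution does exist, the methods of [1,14] allow the larger range $\rho L<1$. We do not improve those results on their own class.

Section 2 proves the inexact form of (1.6). Sections 3 and 4 deal with questions (B) and (C), and Section 5 compares the assumptions by means of examples. Throughout Sections 2.2, 3 and 4, the problem is $\rho$-quasi-cohypomonotone, $u^0\in\Omega$, and

$$2\rho<\beta_{\min}\le\beta_k\le\beta_{\max}<\infty. \tag{1.7}$$

## 2 Preliminaries

### 2.1 Projection and generalized monotonicity

Recall that $y=P_\Omega(x)$ if and only if $y\in\Omega$ and $x-y\in N_\Omega(y)$. The projection is nonexpansive, and

$$\|P_\Omega(x)-z\|^2\le\|x-z\|^2-\|x-P_\Omega(x)\|^2,\qquad\forall z\in\Omega. \tag{2.1}$$

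By (1.3), the vector $n^k:=u^k-\beta_kF(v^k)-\tilde v^k$ belongs to $N_\Omega(\tilde v^k)$, and $d^k=\beta_kF(\tilde v^k)+n^k$. We use the residuals

$$g^k:=d^k/\beta_k\in T(\tilde v^k),\qquad r_k:=\|u^k-\tilde v^k\|. \tag{2.2}$$

**Lemma 2.1** ([8]) A variational inequality with a continuous mapping on a nonempty compact convex subset of $R^n$ has a solution.

The mapping $F$ is *pseudomonotone* if $(y-z)^TF(z)\ge0$ implies $(y-z)^TF(y)\ge0$ for all $y,z\in\Omega$. Monotone mappings are pseudomonotone, and pseudomonotone mappings are quasimonotone.

**Lemma 2.2** Condition (1.5) holds if $T$ is $\rho$-cohypomonotone. It holds with $\rho=0$ if and only if $F$ is quasimonotone.

**Proof** For the first claim take $w=g-g'$. Every $g\in T(y)$ satisfies $g^T(y-z)\ge F(y)^T(y-z)$ for $z\in\Omega$. Hence quasimonotonicity gives (1.5) with $\rho=0$ and $w=g$ or $w=-g'$. Conversely, let $\rho=0$, $g=F(y)$ and $g'=F(z)$. The inequality for $g-g'$ is the sum of the other two, so it implies at least one of them. $\square$

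**Remark 2.1** The class is stable under multiplication of $F$ by any continuous function $\chi\ge1$. Indeed, $w^T(y-z)+\rho\|w\|^2$ is convex in $w$. So (1.5) is equivalent to the same inequality for some $w=sg-tg'$ with $s,t\ge0$ and $\max\{s,t\}=1$. The inequality persists for $cw$, where $c=1/\max\{s/\chi(y),t/\chi(z)\}\ge1$, and $cw$ is a combination of the same form of $\chi(y)g$ and $\chi(z)g'$.

### 2.2 A lower bound for the decrease of the diameter

The next proposition serves both Section 3 and Section 4. It allows errors in the point where $T$ is evaluated and errors in the step.

**Proposition 2.1** Let $b>2\rho$, $\delta\ge0$ and $x_0,\dots,x_N\in R^n$. For $i=1,\dots,N$, let $g_i\in T(z_i)$ and $t_i\ge b$, and suppose that

$$\|z_i-x_i\|\le\delta,\qquad (b-2\rho)\|g_i\|\ge4\delta .$$

Put

$$p_i=x_i+t_ig_i,\qquad e_i=\|p_i-x_{i-1}\|,\qquad q_i=b(b-2\rho)\|g_i\|^2-4b\delta\|g_i\|\ge0 .$$

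If the set of all the points $x_i$ and $p_i$ has diameter at most $\Delta$, then

$$\sum_{i=1}^Nq_i\le\Delta^2+4\Delta\sum_{i=1}^Ne_i. \tag{2.3}$$

**Proof** *Step 1: one pair.* Fix $i,j\in\{1,\dots,N\}$ and define

$$E(w)=\|x_i-x_j+bw\|^2-\|x_i-x_j\|^2,\qquad A=E(g_i),\quad B=E(-g_j),\quad C=E(g_i-g_j).$$

We claim that

$$B<0\quad\Longrightarrow\quad\max\{A,C\}\ge q_i. \tag{2.4}$$

Let $w$ be given by (1.5) for $(z_i,g_i)$ and $(z_j,g_j)$. The vectors $x_i-x_j$ and $z_i-z_j$ differ by at most $2\delta$, so

$$E(w)\ge b(b-2\rho)\|w\|^2-4b\delta\|w\|. \tag{2.5}$$

If $w=-g_j$, then $B\ge q_j\ge0$, which is excluded. If $w=g_i$, then $A\ge q_i$.

Suppose that $w=g_i-g_j$. The identity $C=A+B-2b^2g_i^Tg_j$ and $B<0$ give $A-C\ge2b^2g_i^Tg_j$. With $\omega=1-2\rho/b\in(0,1]$, inequality (2.5) yields

$$\begin{aligned}\max\{A,C\}&\ge C+\omega(A-C)\\&\ge\omega b^2\big(\|g_i-g_j\|^2+2g_i^Tg_j\big)-4b\delta(\|g_i\|+\|g_j\|)=q_i+q_j .\end{aligned}$$

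This proves (2.4).

*Step 2: a corrected diameter.* For $0\le i,j,m\le N$ put

$$\tau_i=2\Delta\sum_{l=i+1}^Ne_l,\qquad W(i,j)=\|x_i-x_j\|^2+\tau_i+\tau_j,\qquad V_m=\max_{m\le i,j\le N}W(i,j).$$

For a pair $i,j\ge1$, write

$$D_1=W(i-1,j)-W(i,j),\quad D_2=W(i,j-1)-W(i,j),\quad D_3=W(i-1,j-1)-W(i,j).$$

Replacing $x_{i-1}$ by $p_i$ changes its squared distance to any point of our set by at most $2\Delta e_i=\tau_{i-1}-\tau_i$. Therefore

$$\begin{aligned}\|p_i-x_j\|^2-\|x_i-x_j\|^2&\le D_1,\\ \|x_i-p_j\|^2-\|x_i-x_j\|^2&\le D_2,\\ \|p_i-p_j\|^2-\|x_i-x_j\|^2&\le D_3.\end{aligned}$$

We have $x_i+bg_i=(1-\lambda_i)x_i+\lambda_ip_i$ with $\lambda_i=b/t_i\in(0,1]$. Convexity of the squared norm now gives

$$A\le\lambda_iD_1,\qquad B\le\lambda_jD_2,\qquad C\le\lambda_i(1-\lambda_j)D_1+(1-\lambda_i)\lambda_jD_2+\lambda_i\lambda_jD_3. \tag{2.6}$$

*Step 3: the decrease.* We show that

$$V_{m-1}-V_m\ge q_m,\qquad m=1,\dots,N. \tag{2.7}$$

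Among the pairs attaining $V_m$, choose one with $i+j$ minimal. By symmetry we may take $m\le i\le j$.

If $j=m$, then $V_m=2\tau_m$ and

$$V_{m-1}\ge W(m-1,m)\ge\|p_m-x_m\|^2+2\tau_m\ge q_m+V_m .$$

Let $j>m$. Minimality gives $D_2<0$. Hence $B<0$ by (2.6), and $\max\{A,C\}\ge q_i\ge0$ by (2.4). If also $i>m$, minimality would make $D_1,D_2,D_3$ all negative, and (2.6) would give $A<0$ and $C<0$. Thus $i=m$. Each of $D_1,D_2,D_3$ is at most the nonnegative number $V_{m-1}-V_m$, and in each bound in (2.6) the weights sum to at most one. It follows that $q_m\le\max\{A,C\}\le V_{m-1}-V_m$.

Finally, sum (2.7) and use $V_N=0$ and $V_0\le\Delta^2+2\tau_0$. $\square$

For exact PPA steps we have $\delta=0$ and $e_i=0$. Then $V_m$ is the squared diameter of $\{x_m,\dots,x_N\}$, and (2.7) is (1.6).

## 3 Convergence Properties of PPA-PC1 and PPA-PC2

We first restate the two methods of [9] in a common notation. Put

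$$(y^k,h^k)=(v^k,\ u^k-\tilde v^k)\ \text{ in PPA-PC1},\qquad (y^k,h^k)=(\tilde v^k,\ d^k)\ \text{ in PPA-PC2}.$$

In both cases $h^k=\beta_kF(y^k)+n^k$. With $\gamma_k\in[\gamma_l,\gamma_u]\subset(0,2)$, define

$$\varphi_k=(u^k-\tilde v^k)^Th^k-\beta_k(y^k-\tilde v^k)^TF(y^k),\qquad\alpha_k^*=\frac{\varphi_k}{\|h^k\|^2},\qquad\pi_k=\gamma_k(2-\gamma_k)\alpha_k^*\varphi_k .$$

The number $\pi_k$ is the value of the profit function of [9]. For constants $0<\nu<1\le\mu$, the inexactness restrictions are

$$\text{(PPA-PC1)}\qquad\varphi_k\ge\tfrac{1-\nu}{2}\big(\|u^k-v^k\|^2+r_k^2\big), \tag{3.1}$$

$$\text{(PPA-PC2)}\qquad|(u^k-\tilde v^k)^T\xi^k|\le\nu r_k^2,\qquad\|\xi^k\|\le\mu r_k. \tag{3.2}$$

Here (3.2) is [9, (4.16)], and (3.1) is [9, (3.16)] rewritten by the identity [9, (3.15)]. Since $y^k\in\Omega$,

$$\varphi_k=(u^k-y^k)^Th^k+(y^k-\tilde v^k)^Tn^k\le\|u^k-y^k\|\,\|h^k\|. \tag{3.3}$$

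If $r_k=0$, then $\xi^k=0$, either by (3.2) or by (3.1) and (3.3). In that case $u^k\in\Omega^*$ and the method stops. We therefore assume $r_k>0$ for all $k$.

The estimates (3.4) and (3.5) below are those of [9]. We repeat the short argument to show that it uses no monotonicity.

**Proposition 3.1** Let $u^{k+1}$ be given by (1.4), under (3.1) or (3.2) respectively. If $z\in\Omega$ and $(y^k-z)^TF(y^k)\ge0$, then

$$\|u^{k+1}-z\|^2\le\|u^k-z\|^2-\pi_k. \tag{3.4}$$

Moreover, for a constant $c_0>0$ independent of $k$,

$$\pi_k\ge c_0\big(r_k^2+\|u^k-y^k\|^2\big), \tag{3.5}$$

$$\|u^{k+1}-\tilde v^k\|\le r_k+2\|u^k-y^k\|. \tag{3.6}$$

**Proof** Under (3.1) we have $\alpha_k^*\ge(1-\nu)/2$. Under (3.2) we have $\varphi_k\ge(1-\nu)r_k^2$ and $\alpha_k^*\ge(1-\nu)/(1+\mu)^2$. In both cases (3.5) follows.

Put $\alpha=\gamma_k\alpha_k^*>0$. From $(u^{k+1}-\tilde v^k)^Tn^k\le0$ we get

$$\beta_k(u^{k+1}-y^k)^TF(y^k)\ge(u^{k+1}-u^k)^Th^k+\varphi_k .$$

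Together with (2.1) and the hypothesis on $z$, this gives

$$\begin{aligned}\|u^k-z\|^2-\|u^{k+1}-z\|^2&\ge\|u^k-u^{k+1}\|^2+2\alpha\beta_k(u^{k+1}-z)^TF(y^k)\\&\ge\|u^k-u^{k+1}\|^2+2\alpha(u^{k+1}-u^k)^Th^k+2\alpha\varphi_k\\&\ge2\alpha\varphi_k-\alpha^2\|h^k\|^2=\pi_k .\end{aligned}$$

Finally, $u^{k+1}=P_\Omega[u^k-\alpha h^k+\alpha n^k]$ and $\tilde v^k=P_\Omega[\tilde v^k+\alpha n^k]$. Hence $\|u^{k+1}-\tilde v^k\|\le r_k+\alpha\|h^k\|$, and (3.3) gives (3.6). $\square$

Without a Minty solution, there may be no point $z$ for which (3.4) holds at every iteration, and the methods can cycle (Proposition 5.2). We therefore fix positive numbers $\eta_k\to0$ and require, at each iteration, **at least one** of the two tests

$$\boxed{\ \sum_{i=0}^k\pi_i\le\max_{0\le i\le k}\|u^0-y^i\|^2\ } \tag{3.7}$$

$$\boxed{\ \|\xi^k\|+\|u^{k+1}-\tilde v^k\|\le\eta_kr_k^2 .\ } \tag{3.8}$$

We call this requirement the *safeguard*. Test (3.7) accepts the original step as long as the accumulated profit is consistent with monotonicity. When it fails, (3.8) asks for a step that agrees with a PPA step to second order.

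**Remark 3.1** If $\Omega$ is bounded, the safeguard can always be met with $\gamma_k=1$. By Lemma 2.1, equation (1.2) has a solution $\bar v$, and $\bar v\ne u^k$ unless $u^k\in\Omega^*$. The choice $v^k=\bar v$ gives $\xi^k=0$, $\alpha_k^*=1$ and $u^{k+1}=\tilde v^k=\bar v$. Then (3.1), (3.2) and (3.8) hold strictly. By continuity they hold for all $v^k\in\Omega$ near $\bar v$.

**Theorem 3.1** Let $F$ be continuous, let $\mathrm{VI}(\Omega,F)$ be $\rho$-quasi-cohypomonotone, and assume (1.7). Let $\{u^k\}$ be generated by PPA-PC1 under (3.1), or by PPA-PC2 under (3.2).

(a) Suppose that the safeguard holds and that $\{u^k\}$ and $\{y^k\}$ are bounded. Then $\sum_kr_k^2<\infty$, $g^k\to0$, and the cluster points of $\{u^k\}$ form a nonempty connected subset of $\Omega^*$. The whole sequence converges if $\Omega^*$ is totally disconnected or if some cluster point is a Minty solution.

(b) The sequences $\{u^k\}$ and $\{y^k\}$ are bounded if $\Omega$ is bounded or a Minty solution exists.

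(c) If $F$ is pseudomonotone, then (3.7) holds for every $k$. If in addition $\Omega^*\ne\emptyset$, then $\{u^k\}$ converges to a solution.

**Proof** (a) The sequences $\{\tilde v^k\}$ and $\{\xi^k\}$ are also bounded, by continuity of $F$ in PPA-PC1 and by (3.2) in PPA-PC2. We first prove that

$$\sum_kr_k^2<\infty,\qquad\xi^k\to0,\qquad u^{k+1}-\tilde v^k\to0. \tag{3.9}$$

Suppose that (3.7) holds infinitely often. Then $\sum_k\pi_k<\infty$, so (3.5) gives $\sum_kr_k^2<\infty$ and $u^k-y^k\to0$. The last assertion in (3.9) follows from (3.6). In PPA-PC2, $\xi^k\to0$ by (3.2). In PPA-PC1, $\xi^k\to0$ because $v^k-\tilde v^k\to0$ and $F$ is uniformly continuous on bounded subsets of $\Omega$.

Otherwise (3.8) holds for all large $k$. Let $\Delta$ be the diameter of the set of all points $u^k$, $\tilde v^k$ and $u^k+\xi^k$, and put

$$c=\frac{\beta_{\min}(\beta_{\min}-2\rho)}{4\beta_{\max}^2}.$$

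Choose $k_0$ such that (3.8), $\eta_kr_k\le1/2$ and $4\Delta\eta_k\le c/2$ hold for all $k\ge k_0$. Apply Proposition 2.1 with $b=\beta_{\min}$, $\delta=0$, $x_0=u^{k_0}$ and

$$x_i=z_i=\tilde v^k,\qquad g_i=g^k,\qquad t_i=\beta_k,\qquad\text{where }k=k_0+i-1 .$$

Then $p_i=u^k+\xi^k$. Thus $e_1=\|\xi^{k_0}\|$, and $e_i\le\|\xi^k\|+\|u^k-\tilde v^{k-1}\|$ for $i>1$. Also $\|d^k\|\ge r_k-\|\xi^k\|\ge r_k/2$, so $q_i\ge cr_k^2$. With all sums taken over $k_0\le k<k_0+N$, inequalities (2.3) and (3.8) give

$$c\sum r_k^2\le\Delta^2+4\Delta\sum\eta_kr_k^2\le\Delta^2+\frac c2\sum r_k^2 .$$

Hence $\sum_{k\ge k_0}r_k^2\le2\Delta^2/c$. The rest of (3.9) follows from (3.8).

By (3.9) we have $g^k\to0$, $u^k-\tilde v^k\to0$ and $u^{k+1}-u^k\to0$. The graph of $T$ is closed, so (2.2) shows that every cluster point is a solution. By Ostrowski's classical lemma, a bounded sequence in $R^n$ whose successive differences tend to zero has a connected cluster set. This set is a single point if $\Omega^*$ is totally disconnected. If a cluster point $z$ is a Minty solution, then $\|u^k-z\|$ is nonincreasing by (3.4), and so $u^k\to z$.

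(b) The case of bounded $\Omega$ is clear. If a Minty solution exists, (3.4) bounds $\{u^k\}$ and $\{\pi_k\}$, and (3.5) then bounds $\{y^k\}$.

(c) Fix $k$. Lemma 2.1 provides $z\in\operatorname{conv}\{y^0,\dots,y^k\}$ with $(y^i-z)^TF(z)\ge0$ for all $i\le k$. Pseudomonotonicity gives $(y^i-z)^TF(y^i)\ge0$. Summing (3.4), we obtain

$$\sum_{i=0}^k\pi_i\le\|u^0-z\|^2\le\max_{i\le k}\|u^0-y^i\|^2,$$

which is (3.7). Every solution of a pseudomonotone problem is a Minty solution, so the last claim follows from (a) and (b). $\square$

Part (c), with $\rho=0$, contains Theorems 3.1 and 4.1 of [9]. Its extension from monotone to pseudomonotone mappings is routine. The new content is part (a), which by (b) applies to every problem of our class on a bounded set.

## 4 Convergence Properties under a First-Order Restriction

Test (3.8) is quadratic in the residual. If only the smallest residual is of interest, a linear restriction is enough. We keep the prediction (1.3) and use the correction

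$$u^{k+1}=u^k-d^k=\tilde v^k-\xi^k. \tag{4.1}$$

This is the extragradient correction of Solodov and Svaiter [16]. For $\Omega=R^n$ it is PPA-PC2 with unit step length. The iterates may leave $\Omega$, but $F$ is evaluated only on $\Omega$.

We compare the error with the smallest residual found so far. For a constant $0<\nu<1$, we require

$$\boxed{\ \|\xi^k\|\le\sigma m_k,\qquad m_k:=\min_{0\le i\le k}\|g^i\|,\qquad\sigma:=\frac\nu4(\beta_{\min}-2\rho).\ } \tag{4.2}$$

No safeguard is used in this section. Put

$$K=\frac1{(1-\nu)(1-\sqrt\nu)\,\beta_{\min}(\beta_{\min}-2\rho)}.$$

**Theorem 4.1** Let $\mathrm{VI}(\Omega,F)$ be $\rho$-quasi-cohypomonotone, assume (1.7), and let $\{u^k\}$ satisfy (1.3), (4.1) and (4.2). If $m_{N-1}\ge\varepsilon>0$, then

$$N\le\sum_{k=0}^{N-1}\frac{\|g^k\|^2}{m_k^2}\le\frac{K\Delta_N^2}{\varepsilon^2},\qquad\Delta_N:=\operatorname{diam}\{u^0,\dots,u^N\}. \tag{4.3}$$

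If $\Omega$ has finite diameter $D$, then $\Delta_N\le2D$ and

$$\min_{k<N}\operatorname{dist}(0,T(\tilde v^k))\le m_{N-1}\le2D\sqrt{K/N}.$$

**Proof** The first inequality in (4.3) holds because $\|g^k\|\ge m_k$. For $j\ge0$ put

$$\varepsilon_j=\varepsilon\nu^{-j/2},\qquad I_j=\{k<N:\ \varepsilon_j\le m_k<\varepsilon_{j+1}\}.$$

These sets partition $\{0,\dots,N-1\}$. Each consists of consecutive integers, since $m_k$ is nonincreasing.

Fix a nonempty $I_j$, and let $b=\beta_{\min}$ and $\delta=\sigma\varepsilon_{j+1}$. For $k\in I_j$ we have

$$\|\tilde v^k-u^{k+1}\|=\|\xi^k\|\le\delta,\qquad4\delta=\sqrt\nu\,(b-2\rho)\varepsilon_j\le\sqrt\nu\,(b-2\rho)\|g^k\| .$$

Apply Proposition 2.1 to this block, taking the iterates as the points $x_i$, the points $\tilde v^k$ as the $z_i$, and the parameters $\beta_k$ as the $t_i$. Since $u^{k+1}+\beta_kg^k=u^k$, all the errors $e_i$ vanish. We obtain

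$$(1-\sqrt\nu)\,b(b-2\rho)\sum_{k\in I_j}\|g^k\|^2\le\Delta_N^2 .$$

On $I_j$ we have $m_k^{-2}\le\nu^j\varepsilon^{-2}$. Summation over $j$ gives (4.3).

Now let $\Omega$ have diameter $D$. By (4.2), $\|\xi^k\|\le\sigma\|g^0\|\le\|d^0\|/4$ for all $k$. Since $\|d^0\|\le D+\|\xi^0\|$, it follows that $\|d^0\|\le4D/3$ and $\|\xi^k\|\le D/3$. By (4.1), every iterate lies within $D/3$ of $\Omega$, so $\Delta_N\le2D$. The last claim is trivial if $m_{N-1}=0$. Otherwise take $\varepsilon=m_{N-1}$ in (4.3). $\square$

The middle term in (4.3) also pays for the predictions. Suppose that $F$ is $L$-Lipschitz with $L>0$, and take $\beta_k\equiv\beta=\beta_{\min}$ with $2\rho<\beta<1/L$. At iteration $k$ compute

$$v_0=P_\Omega(u^k),\qquad v_{l+1}=P_\Omega[u^k-\beta F(v_l)],\quad l=0,1,\dots, \tag{4.4}$$

and accept the first pair $(v^k,\tilde v^k)=(v_l,v_{l+1})$ that satisfies (4.2). Under a weak Minty assumption, Pethick, Mavrothalassitis and Cevher [14] likewise combined inexact proximal steps with an error correction to avoid a logarithmic factor in the cost.

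**Theorem 4.2** Let $\mathrm{VI}(\Omega,F)$ be $\rho$-quasi-cohypomonotone, let $F$ be $L$-Lipschitz, let $\Omega$ have finite diameter $D$, and let $2\rho<\beta<1/L$. For each $\varepsilon>0$, the method (4.1), (4.2), (4.4) finds $\tilde v^N\in\Omega$ and $g^N\in T(\tilde v^N)$ with $\|g^N\|<\varepsilon$ after at most

$$C_0\Big(1+\frac{4KD^2}{\varepsilon^2}\Big),\qquad C_0:=2+\frac{\log(12\beta/\sigma)}{\log(1/(\beta L))},$$

evaluations of $F$ and as many projections.

**Proof** Put $\theta=\beta L<1$ and $m_{-1}=\infty$. Consider an iteration $k$ with $m_{k-1}\ge\varepsilon$. The map in (4.4) is a $\theta$-contraction of $\Omega$. Let $\bar v$ be its fixed point and $s=\|u^k-\bar v\|$. Then $\|v_l-\bar v\|\le\theta^ls$. The vectors $\xi_l$ and $d_l$ formed from $(v_l,v_{l+1})$ as in (1.3) therefore satisfy

$$\|\xi_l\|\le2\theta^{l+1}s,\qquad\big|\,\|d_l\|-s\,\big|\le3\theta^{l+1}s. \tag{4.5}$$

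If $s=0$, the index $l=0$ is accepted. If $s>0$, (4.5) shows that all large indices pass the test.

Let $l$ be the accepted index, so that the iteration costs $l+2$ evaluations and projections. If $\theta^{-l}<6$, then $l+2\le C_0$, because $\beta/\sigma\ge4$. Otherwise $l\ge1$ and $s>0$, and both $\|d_{l-1}\|$ and $\|d_l\|=\beta\|g^k\|$ lie in $[s/2,3s/2]$. As the index $l-1$ was rejected,

$$4\theta^l\beta\|g^k\|\ge2\theta^ls\ge\|\xi_{l-1}\|>\sigma\min\{m_{k-1},\|d_{l-1}\|/\beta\}\ge\sigma m_k/3 .$$

Writing $t=\|g^k\|/m_k\ge1$, we conclude that

$$l+2\le C_0+\frac{\log t}{\log(1/\theta)}\le C_0(1+\log t)\le C_0t^2 .$$

By Theorem 4.1 there is a first $N$ with $\|g^N\|<\varepsilon$. By (4.3), the iterations $k<N$ together cost at most $4C_0KD^2/\varepsilon^2$. Iteration $N$ has $m_N=\|g^N\|$ and costs at most $C_0$. $\square$

**Remark 4.1** Suppose that $\rho L\le\kappa<1/2$, and choose $\beta=(\frac12+\kappa)/L$ and $\nu=\frac12$. The bound is then $O(1+L^2D^2/\varepsilon^2)$, with a constant depending only on $\kappa$. The method stores a fixed number of vectors and does not need to know $D$.

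## 5 Comparison of the Assumptions

Our first two examples use one construction on the closed unit disc $\Omega\subset R^2$. Let $M\ge5$ be odd and $a>0$. Let $\psi$ be the triangular wave of period $2\pi/M$ with $\psi(0)=-a$ and $\psi(\pm\pi/M)=a$. It satisfies $\psi(t+\pi)=-\psi(t)$ and has Lipschitz constant $\ell=2aM/\pi>a$. Choose $a$ and a radius $R_0>0$ with

$$a^2+\ell^2<R_0^2<1 .$$

Put $e(t)=(\cos t,\sin t)$ and $f_u(t)=u^Te(t)-\psi(t)$.

Let $\|u\|\ge R_0$. The zeros of $f_u$ lie in the two arcs on which $|u^Te(t)|\le a$. On these arcs the derivative of $u^Te(t)$ has modulus at least $\sqrt{R_0^2-a^2}>\ell$. Hence $f_u$ has exactly one zero on each arc, and the two zeros differ by $\pi$. Let $t(u)$ be the zero at which $f_u$ decreases. Then

$$f_u>0\ \text{ on }(t(u)-\pi,t(u)),\qquad f_u<0\ \text{ on }(t(u),t(u)+\pi). \tag{5.1}$$

The strict slope bound and $|f_u-f_z|\le\|u-z\|$ show that $t(u)$, taken modulo $2\pi$, is locally Lipschitz. For $\lambda>0$ define

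$$\chi(u)=\lambda\max\{\|u\|-R_0,0\},\qquad F_0(u)=\chi(u)\,e(t(u)),$$

with $F_0(u)=0$ for $\|u\|\le R_0$. This mapping is Lipschitz on $\Omega$ and commutes with the rotation $Q$ through $2\pi/M$. Moreover,

$$F_0(y)=(\chi(y),0)\qquad\text{if }y=(-a,-h),\ h>0,\ R_0<\|y\|\le1. \tag{5.2}$$

The mapping $F_0$ is quasimonotone. Only pairs $u,z$ with $\chi(u),\chi(z)>0$ need checking, and for these $(z-u)^TF_0(u)=\chi(u)f_z(t(u))$. By (5.1), $f_z(t(u))$ and $f_u(t(z))$ cannot both be positive.

**Proposition 5.1** For $\rho>0$ let $F(u)=F_0(u)-\frac\rho4\chi(u)^2u$. Then $\mathrm{VI}(\Omega,F)$ is $\rho$-quasi-cohypomonotone, and the Lipschitz constant of $F$ tends to zero with $\lambda$. The mapping $F$ is not quasimonotone, and there is no weak Minty solution for any constant.

**Proof** The claim about the Lipschitz constant is clear from the definition.

Every $g\in T(u)$ differs from $F_0(u)$ by a multiple of $u$. If $\chi(u)>0$, its component orthogonal to $u$ has squared norm

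$$\chi(u)^2\Big(1-\frac{\psi(t(u))^2}{\|u\|^2}\Big)\ge\frac{\chi(u)^2}2,$$

because $2a^2<R_0^2$. So $\|g\|^2\ge\chi(u)^2/2$ in all cases. If $z\in\Omega$ and $(u-z)^TF_0(u)\ge0$, then

$$g^T(u-z)\ge F(u)^T(u-z)\ge-\tfrac\rho2\chi(u)^2\ge-\rho\|g\|^2 .$$

Since $F_0$ is quasimonotone, (1.5) follows.

Next take $t_0$ with $\psi(t_0)=0$, and put $u=e(t_0-\pi/2)$ and $z=-u$. Both $F_0(u)$ and $F_0(z)$ are orthogonal to $u$. Hence $(u-z)^TF(u)$ and $(z-u)^TF(z)$ are both negative, and $F$ is not quasimonotone.

Finally take $y$ as in (5.2) and put $y_j=Q^jy$. Since $\sum_{j=0}^{M-1}F(y_j)=0$, every $z$ satisfies

$$\frac1M\sum_{j=0}^{M-1}(y_j-z)^TF(y_j)=y^TF(y)\le-a\chi(y).$$

As $\|y\|\downarrow R_0$, we have $\chi(y)\downarrow0$ and $\|F(y_j)\|^2=O(\chi(y)^2)$. So no $z$ is a weak Minty solution, whatever the constant. $\square$

This problem has the solution $0$, so $T$ is not cohypomonotone for any constant either. Theorems 3.1 and 4.1 apply to it, and so does Theorem 4.2 when $\lambda$ is small.

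The next result shows that the safeguard cannot simply be omitted, even for $\rho=0$ and exact predictors. It covers the relaxation factors in $[1.5,1.8]$ suggested in [9].

**Proposition 5.2** Let $\gamma\in(4/3,2)$ and $\beta>0$. There is a Lipschitz quasimonotone mapping on the unit disc for which PPA-PC1 and PPA-PC2, with $\gamma_k\equiv\gamma$, $\beta_k\equiv\beta$ and exact solutions of (1.2) as predictors, have a periodic orbit containing no solution.

**Proof** Put $h=1/2$ and $a=h\frac{2-\gamma}{\gamma}\tan\frac\pi M$. As $M\to\infty$ we have $\ell\to2h(2-\gamma)/\gamma<h$. Fix an odd $M\ge5$ with $\ell<h$, and choose $R_0$ with $a^2+\ell^2<R_0^2<a^2+h^2$. Let $y=(-a,-h)$ and choose $\lambda$ so that $\beta\chi(y)=2a/(2-\gamma)$. Take $F=F_0$ and, using (5.2), put

$$u^0=y+\beta F_0(y)=\Big(h\tan\frac\pi M,\,-h\Big).$$

Then $v^0=y$ solves (1.2). Hence (3.1) and (3.2) hold, $\alpha_0^*=1$, and both methods give

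$$u^1=P_\Omega[u^0-\gamma\beta F_0(y)]=\Big(-h\tan\frac\pi M,\,-h\Big)=Q^{-1}u^0 .$$

By symmetry, the predictors $v^k=Q^{-k}y$ give $u^k=Q^{-k}u^0$ for all $k$. Since $R_0<\|u^k\|<1$, each iterate is an interior point with $F_0(u^k)\ne0$. $\square$

**Remark 5.1** The strict inequality $\beta_{\min}>2\rho$ is needed. This is already known for PPA with cohypomonotone operators [7]. Take $\rho>0$, $\Omega=R$, $F(u)=-u/\rho$ and $\beta=2\rho$. Exact steps with $\gamma_k=1$ satisfy all our inexactness restrictions and give $u^{k+1}=-u^k$.

**Remark 5.2** Theorem 3.1(a) cannot assert convergence of the whole sequence in general. On $R^2$ let $F(u)=\max\{\|u\|-1,0\}Ju$, where $J$ is the rotation through $\pi/2$. This mapping is quasimonotone, being a nonnegative multiple of a monotone one. Take exact steps with $\beta_k=\gamma_k=1$ from a point with $\|u^0\|>1$, and put $s_k=\|u^k\|-1$. Then $s_k>0$ and $\|u^k\|=\|u^{k+1}\|(1+s_{k+1}^2)^{1/2}$, so

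$$s_k\downarrow0,\qquad s_k-s_{k+1}\le\tfrac12\|u^0\|s_{k+1}^2 .$$

Hence $1/s_{k+1}-1/s_k\le\|u^0\|/2$ and $\sum_ks_k=\infty$. Step $k$ turns the iterate clockwise through the angle $\arctan s_{k+1}$. These angles tend to zero and have infinite sum, so every point of the unit circle is a cluster point.

## 6 Conclusion

The diameter of the remaining trajectory can replace the distance to a solution in the analysis of PPA based prediction-correction methods. For $\rho$-quasi-cohypomonotone problems and parameters satisfying (1.7), bounded runs of the safeguarded methods PPA-PC1 and PPA-PC2 have only solutions as cluster points. No Minty or weak Minty solution is required, and the monotone theorems of [9] are special cases. On bounded sets, a variant with a first-order restriction needs $O(\varepsilon^{-2})$ evaluations when $F$ is $L$-Lipschitz and $\rho L<1/2$. We do not know whether shorter correction steps extend this bound to $\rho L<1$ for the whole class.

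## References

1. Alacaoglu A, Kim D, Wright S J. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. Proc. ICML, 2024
2. Anagnostides I, Farina G, Sandholm T, Zhang B H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
3. Cai X J, Gu G Y, He B S. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl., 2014, 57: 339-363
4. Ćirić Lj B. A generalization of Banach's contraction principle. Proc. Amer. Math. Soc., 1974, 45: 267-273
5. Combettes P L, Pennanen T. Proximal methods for cohypomonotone operators. SIAM J. Control Optim., 2004, 43: 731-742
6. Diakonikolas J, Daskalakis C, Jordan M I. Efficient methods for structured nonconvex-nonconcave min-max optimization. Proc. AISTATS, 2021
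7. Gorbunov E, Taylor A, Horváth S, Gidel G. Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. Proc. ICML, 2023
8. Hartman P, Stampacchia G. On some non-linear elliptic differential-functional equations. Acta Math., 1966, 115: 271-310
9. He B S, Jiang J L, Qian M J, Xu Y. PPA based prediction-correction methods for monotone variational inequalities. Numer. Math. J. Chinese Univ. (English Ser.), 2005, 14(1)
10. Iusem A N, Pennanen T, Svaiter B F. Inexact variants of the proximal point algorithm without monotonicity. SIAM J. Optim., 2003, 13: 1080-1097
11. Lei M, He Y R. A hybrid projection-proximal point algorithm for solving nonmonotone variational inequality problems. Optimization Online, 2020
12. Liu H W, Yang J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl., 2020, 77: 491-508
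13. Monteiro R D C, Svaiter B F. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. SIAM J. Optim., 2010, 20: 2755-2787
14. Pethick T, Mavrothalassitis I, Cevher V. Efficient interpolation between extragradient and proximal methods for weak MVIs. Proc. ICLR, 2025
15. Rockafellar R T. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976, 14: 877-898
16. Solodov M V, Svaiter B F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999, 7: 323-345
17. Wang M Y, Liu H W, Yang J. A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389
18. Ye M L, He Y R. A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl., 2015, 60: 141-150
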